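# Conjugate Gradient Methods without Line Search and without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steplength formula of Sun and Zhang uses no function values, so their conjugate gradient methods can be applied to any Lipschitz, strongly monotone map $g$. We determine which of their five convergence results survive when $g$ is not a gradient. (1) If $g$ is affine and its matrix is not diagonalizable over the reals, the Fletcher–Reeves and Dai–Yuan iterates tend to infinity from almost every starting point, for all admissible parameters. So do the iterates of the classical linear conjugate gradient algorithm. Such maps can be arbitrarily close to a gradient. (2) If the matrix has a nonreal eigenvalue of argument $\varphi>0$, then for almost every starting point no positive steplengths make the Dai–Yuan method converge, and no real steplengths make the Fletcher–Reeves method converge faster than $k^{-(1-\sin\varphi)/(2\sin\varphi)}$. This exponent is attained for plane rotations. (3) The Polak–Ribière, Conjugate Descent and Hestenes–Stiefel methods converge linearly if $g$ approximates the gradient of a smooth strongly convex function with small enough relative error. With sufficiently short steps the first two need no such approximation, but the third can fail.

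**Keywords:** conjugate gradient methods, divergence of algorithms, monotone maps, nonsymmetric matrices

**AMS subject classification:** 90C30, 65K05, 65F10

## 1. Introduction

Let $g:\mathbb R^n\to\mathbb R^n$ and write $g_k=g(x_k)$. A conjugate gradient method looks for a zero of $g$ by the iteration

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k>1),\tag{1}$$

$$x_{k+1}=x_k+\alpha_kd_k.\tag{2}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Fletcher–Reeves (FR), Dai–Yuan (DY), Conjugate Descent (CD), Polak–Ribière (PR) and Hestenes–Stiefel (HS) methods, surveyed in [11], use

$$\begin{gathered}\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^{\mathrm T}y_{k-1}},\qquad \beta_k^{CD}=\frac{\|g_k\|^2}{-d_{k-1}^{\mathrm T}g_{k-1}},\\ \beta_k^{PR}=\frac{g_k^{\mathrm T}y_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{HS}=\frac{g_k^{\mathrm T}y_{k-1}}{d_{k-1}^{\mathrm T}y_{k-1}}.\end{gathered}\tag{3}$$

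Sun and Zhang [17] replaced the usual line search by the formula

$$\alpha_k=-\frac{\delta\,g_k^{\mathrm T}d_k}{d_k^{\mathrm T}Q_kd_k}.\tag{4}$$

Here the $Q_k$ are symmetric matrices with eigenvalues in a fixed interval $[\nu_{\min},\nu_{\max}]\subset(0,\infty)$. The parameter $\delta>0$ is restricted by

$$\eta:=\delta\mu/\nu_{\min}<1,\tag{5}$$

where $\mu$ is a Lipschitz constant of $g$. They proved that $\liminf\|g_k\|=0$ for all five methods when $g$ is the gradient of a strongly convex function. For PR and CD a bounded level set can replace convexity. Later work treats families of formulae for $\beta_k$ (Chen and Sun [4]), longer steps (Labat and Idier [13]) and constant steplengths (Dai [5]). In all of these papers $g$ is a gradient.

However, (4) never evaluates the objective, and the strong convexity hypothesis of [17] is an inequality on $g$ alone. The objective is needed there only to keep the iterates in a level set and to derive the Zoutendijk condition [17, lemma 4]. One may therefore expect the theorems to extend to strongly monotone maps, as the convergence of the gradient method with a short step does. At the least, one may expect them to tolerate a small systematic error in the gradient. We show that the five methods fall into three classes.

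1. *FR and DY do not tolerate even arbitrarily small asymmetry.* Let $g(x)=A(x-x^*)$ with $A+A^{\mathrm T}$ positive definite. Then $\|x_k\|\to\infty$ whenever $x_1-x^*$ is not a sum of real eigenvectors of $A$ (theorem 5). If $g_1$ has a component belonging to a nonreal eigenvalue, other steplength rules help little. No positive steplengths make DY converge, and FR obeys a polynomial lower bound with a sharp exponent for all real steplengths (theorem 9).
2. *HS tolerates a small relative error* in the gradient of a smooth strongly convex function (theorem 10). On strongly monotone maps with suitable fixed constants, it can fail however small $\delta$ is (theorem 11).
3. *PR and CD tolerate such errors too.* They also converge for every Lipschitz, strongly monotone map once $\delta$ is small in terms of its constants (theorem 10).

Several earlier results are related. The Faber–Manteuffel theorem [8] shows that optimal short recurrences exist only for special matrices, but it does not say what the unmodified recurrence does for the others. Bouwmeester, Dougherty and Knyazev [3] observed numerically that the standard algorithm stalls with a nonsymmetric preconditioner while a PR-type variant converges. Golub and Ye [9] analyzed such a variant under inexact preconditioning. Powell [16] showed that FR can retain a bad angle forever on a two-dimensional quadratic, although it still converges there. Lucambio Pérez and Prudente [14] recently constructed examples in vector optimization on which FR and DY fail. Closest in spirit, Ochoa, Abdelgalil and Poveda [15] showed that arbitrarily small nonconservative terms can destabilize Nesterov's differential equation. Its coefficients are prescribed in advance, whereas $\alpha_k$ and $\beta_k$ depend nonlinearly on the iterates. We know of no earlier divergence theorem for FR or DY that covers all positive real matrices with a nonreal eigenvalue, and of no such lower bound valid for all steplengths.

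## 2. The proofs for divergence and convergence

The first assumption is the strong convexity assumption of [17], taken on all of $\mathbb R^n$, with the requirement that $g$ be a gradient removed.

**Assumption 1.** There are $0<\lambda\leqslant\mu$ such that, for all $x,x'\in\mathbb R^n$,

$$\|g(x)-g(x')\|\leqslant\mu\|x-x'\|,\qquad (g(x)-g(x'))^{\mathrm T}(x-x')\geqslant\lambda\|x-x'\|^2.\tag{6}$$

Such a map has a unique zero $x^*$, and we always take $x_1\neq x^*$. The second assumption is a special case of the first.

**Assumption 2.** $g(x)=A(x-x^*)$, where $A$ is real and $A+A^{\mathrm T}$ is positive definite.

Formula (4) is always understood to include (5). Let $\theta_k\in[0,\pi/2]$ be the angle between the lines spanned by $g_k$ and $d_k$. If $d_k=0$, we set $\alpha_k=0$ and $\theta_k=\pi/2$. If $s_k=0$, we set $\beta^{HS}_{k+1}=0$. The letter $C$ denotes positive constants independent of $k$.

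The first lemma is essentially [17, lemma 1 and corollary 3].

**Lemma 1.** Under assumption 1 and (4), $-s_k$ is $\delta_k$ times the orthogonal projection of $g_k$ on the span of $d_k$, where $\delta/\nu_{\max}\leqslant\delta_k\leqslant\eta/\mu$. Moreover,

$$\|y_k\|\leqslant\eta\cos\theta_k\,\|g_k\|,\tag{7}$$

$$g_{k+1}^{\mathrm T}d_k=\rho_k\,g_k^{\mathrm T}d_k\quad\text{with}\quad 1-\eta\leqslant\rho_k\leqslant1-\delta\lambda/\nu_{\max}.\tag{8}$$

In particular, $g_k\ne0$ for all $k$.

*Proof.* The case $s_k=0$ is trivial. Otherwise take $\delta_k=\delta\|d_k\|^2/d_k^{\mathrm T}Q_kd_k$. Then $\|s_k\|=\delta_k\cos\theta_k\|g_k\|$ and $\rho_k=1-\delta_ky_k^{\mathrm T}s_k/\|s_k\|^2$. Now apply (6). □

For FR and DY we allow any steplengths such that

$$g_{k+1}^{\mathrm T}d_k=\rho_k\,g_k^{\mathrm T}d_k,\qquad-\sigma_2\leqslant\rho_k\leqslant\sigma_1,\tag{9}$$

where $\sigma_1,\sigma_2\geqslant0$ are constants with $\sigma_1+\sigma_2<1$. This is the curvature part of the generalized Wolfe conditions [6]. By lemma 1 it covers (4).

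We rescale the directions as in [2,7]. Let $b_k=1$ for FR. For DY let $b_1=1$ and $b_k=1-\rho_{k-1}$, where $\rho_k=g_{k+1}^{\mathrm T}d_k/g_k^{\mathrm T}d_k$. As long as $g_k\neq0$, define

$$a_k=\frac{b_k}{\|g_k\|^2},\quad p_k=a_kd_k,\quad t_k=\frac{\alpha_k}{a_k},\quad r_k=-g_k^{\mathrm T}p_k,\quad\tau_k=\|g_k\|\|p_k\|.\tag{10}$$

With $p_0=0$, both methods become

$$p_k=p_{k-1}-a_kg_k,\qquad s_k=t_kp_k.\tag{11}$$

For FR this is immediate, whatever the steplengths. For DY it holds, together with $r_k=1$, as long as the $b_k$ are positive. Indeed, $r_{k-1}=1$ gives $\beta_k^{DY}=a_{k-1}/a_k$, and then $r_k=\rho_{k-1}+b_k=1$. Squaring $p_{k-1}=p_k+a_kg_k$ gives, when $p_k\ne0$,

$$\|p_{k-1}\|^2=\|p_k\|^2\left(1-\frac{b_k(2r_k-b_k)}{\tau_k^2}\right).\tag{12}$$

**Lemma 2.** Consider FR or DY under assumption 1 and (9).

(a) The numbers $b_k$, $r_k$ and $t_k\|p_k\|^2$ lie between two positive constants, and $\tau_k$ is bounded away from zero.

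(b) If the method does not terminate and $\sum\tau_k^{-2}<\infty$, then $\|p_k\|$ has a finite positive limit, $\{s_k\}$ is bounded, and $\sum\|g_k\|^{-2}<\infty$.

*Proof.* For DY we have $r_k=1$ and $1-\sigma_1\leqslant b_k\leqslant1+\sigma_2$. For FR we have $r_1=1$ and $r_k=1+\rho_{k-1}r_{k-1}$, so induction gives

$$\frac{1-\sigma_1-\sigma_2}{1-\sigma_1}\leqslant r_k\leqslant\frac1{1-\sigma_1}.$$

In both cases $y_k^{\mathrm T}p_k=(1-\rho_k)r_k>0$. Hence $s_k\neq0$ and

$$t_k\|p_k\|^2=(1-\rho_k)r_k\,\frac{\|s_k\|^2}{y_k^{\mathrm T}s_k}.$$

Together with (6) and $\tau_k\geqslant r_k$, this proves (a).

For $k\geqslant2$ the factors in parentheses in (12) are positive, since $p_{k-1}\neq0$. Under the hypothesis of (b), their differences from 1 are absolutely summable. Their product therefore converges to a positive number, and so does $\|p_k\|$. The remaining claims follow from $\|s_k\|=t_k\|p_k\|$ and $\|g_k\|=\tau_k/\|p_k\|$. □

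Under assumption 2, (11) gives $g_k=G_k(A)g_1$ and $p_k=P_k(A)g_1$, where the real polynomials $G_k,P_k$ are defined by

$$G_1=1,\quad P_0=0,\quad P_k=P_{k-1}-a_kG_k,\quad G_{k+1}(z)=G_k(z)+t_kzP_k(z).\tag{13}$$

For a fixed $z\in\mathbb C$ put

$$M_k=\sum_{j\leqslant k}a_j|G_j(z)|^2,\qquad N_k=\sum_{j\leqslant k}t_j|P_j(z)|^2.\tag{14}$$

The next lemma is the classical Christoffel–Darboux formula [1], written for the recurrence (13).

**Lemma 3.** Let all polynomials be evaluated at $z$. If $z$ is not real, then

$$M_k\operatorname{Im}z=-\operatorname{Im}\big(zP_k\overline{G_k}\big),\qquad N_{k-1}\operatorname{Im}z=\operatorname{Im}\big(G_k\overline{P_k}\big).\tag{15}$$

If $z$ is real, then

$$M_k=z(G_k'P_k-G_kP_k')-G_kP_k,\qquad N_{k-1}=G_k'P_k-G_kP_k'.\tag{16}$$

Both formulae for $M_k$ remain true with $G_{k+1}$ in place of $G_k$.

*Proof.* For $z,w\in\mathbb C$ we claim that

$$wP_k(w)G_k(z)-zP_k(z)G_k(w)=(z-w)\sum_{j\leqslant k}a_jG_j(z)G_j(w),$$

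$$G_k(z)P_k(w)-G_k(w)P_k(z)=(z-w)\sum_{j<k}t_jP_j(z)P_j(w).$$

The first left-hand side is unchanged when $G_k$ is replaced by $G_{k+1}$. It gains $(z-w)a_kG_k(z)G_k(w)$ in the passage from $P_{k-1}$ to $P_k$. The second is unchanged in that passage, and gains $(z-w)t_kP_k(z)P_k(w)$ when $G_k$ is replaced by $G_{k+1}$. Both vanish for the pair $(G_1,P_0)$, so the claim follows by induction.

For (15) take $w=\bar z$. For (16) divide by $z-w$ and let $w\to z$. □

The other three methods keep control of the angle $\theta_k$ without any symmetry. The estimate for PR below is of the kind used by Grippo and Lucidi [10].

**Lemma 4.** Suppose that assumption 1 and (4) hold. Then PR and CD satisfy $\sin\theta_k\leqslant\eta/(1-\eta)$. Also, PR, CD and HS satisfy

$$\max\{\cos\theta_k,\cos\theta_{k+1}\}\geqslant\zeta:=\min\left\{\frac{1-\eta}2,\frac{\lambda}{4\mu}\right\}.\tag{17}$$

*Proof.* For CD, (8) gives $-g_{k+1}^{\mathrm T}d_{k+1}=(1+\rho_k)\|g_{k+1}\|^2>0$. The vectors $v_k=d_k/(-g_k^{\mathrm T}d_k)$ therefore satisfy

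$$(1+\rho_k)v_{k+1}=v_k-g_{k+1}/\|g_{k+1}\|^2.$$

The area $\|g_k\wedge v_k\|$ of the parallelogram spanned by $g_k$ and $v_k$ equals $\tan\theta_k$. By (7) and (8),

$$(2-\eta)\tan\theta_{k+1}\leqslant\|g_{k+1}\wedge v_k\|\leqslant\tan\theta_k+\|y_k\|\|v_k\|\leqslant\tan\theta_k+\eta.$$

Since $\theta_1=0$, induction gives $\tan\theta_k\leqslant\eta/(1-\eta)$, and hence $\cos\theta_k\geqslant1-\eta$.

For PR, (7) gives

$$\frac{\|d_{k+1}+g_{k+1}\|}{\|g_{k+1}\|}\leqslant\frac{\|y_k\|\|d_k\|}{\|g_k\|^2}\leqslant\eta\cos\theta_k\frac{\|d_k\|}{\|g_k\|}.$$

By induction $\|d_k\|\leqslant\|g_k\|/(1-\eta)$, and so $\sin\theta_{k+1}\leqslant\eta\cos\theta_k/(1-\eta)$. In particular, $\cos\theta_k<\zeta$ implies $\sin\theta_{k+1}\leqslant1/2$, which gives (17).

For HS, if $s_k=0$ then $\theta_{k+1}=0$. Otherwise (6) gives $\|\beta_{k+1}d_k\|\leqslant(\mu/\lambda)\|g_{k+1}\|$. Suppose that $\cos\theta_k<\zeta$. Then $\|g_k\|\leqslant2\|g_{k+1}\|$ by (7), and (8) yields

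$$|\beta_{k+1}g_{k+1}^{\mathrm T}d_k|\leqslant\frac\mu\lambda\|g_{k+1}\|\|g_k\|\cos\theta_k\leqslant\tfrac12\|g_{k+1}\|^2.$$

Thus $|g_{k+1}^{\mathrm T}d_{k+1}|\geqslant\|g_{k+1}\|^2/2$, while $\|d_{k+1}\|\leqslant(2\mu/\lambda)\|g_{k+1}\|$. Hence $\cos\theta_{k+1}\geqslant\lambda/(4\mu)$. □

We can now prove the main result. Let $V$ be the span of the real eigenvectors of $A$. It is a proper subspace exactly when $A$ is not diagonalizable over $\mathbb R$, that is, when $A$ is not self-adjoint for any inner product.

**Theorem 5.** Suppose that assumption 2 holds and that $x_1-x^*\notin V$. Let FR or DY be run with the steplength (4), or with any steplengths satisfying (9). Then the method does not terminate, and

$$\sum_k\|g_k\|^{-2}<\infty.$$

In particular, $\|x_k\|\to\infty$. If $w^*g_1\ne0$ for a left eigenvector $w$ belonging to a nonreal eigenvalue, then moreover

$$0<\limsup_{k\to\infty}\|x_k\|/k<\infty.$$

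*Proof.* Let $\chi$ be the monic polynomial of least degree with $\chi(A)g_1=0$. Since $A^{-1}V=V$, we have $g_1\notin V$. Hence $\chi$ has a root $z$ that is either nonreal, or real and multiple.

A real polynomial $R$ with $R(A)g_1=0$ is divisible by $\chi$. So $R(A)g_1\mapsto R(z)$ is a well-defined linear map on a finite-dimensional space. If $z$ is a multiple root, the same is true of $R(A)g_1\mapsto R'(z)$. Therefore, for every $R$,

$$|R(z)|\leqslant C\|R(A)g_1\|,\qquad\text{and}\qquad|R'(z)|\leqslant C\|R(A)g_1\|\ \text{ if $z$ is real}.\tag{18}$$

If $g_{k+1}$ were the first zero residual, then (18) and the last statement of lemma 3 would give $M_k=0$. But $M_k\geqslant a_1>0$, so the method does not terminate.

Put $E_k=M_k+N_k$ and

$$D_k=E_k-E_{k-1}=a_k|G_k(z)|^2+t_k|P_k(z)|^2.$$

By lemma 2(a) and (18),

$$|G_k(z)|\leqslant C\|g_k\|\sqrt{D_k},\qquad|P_k(z)|\leqslant C\|p_k\|\sqrt{D_k},\qquad D_k\leqslant C.\tag{19}$$

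For either kind of root, lemma 3 and (18) give

$$M_k+N_{k-1}\leqslant C\big(|G_k(z)|\,\|p_k\|+\|g_k\|\,|P_k(z)|\big)\leqslant C\tau_k\sqrt{D_k}.$$

Now $E_k\leqslant M_k+N_{k-1}+D_k$, the $D_k$ are bounded, and the $\tau_k$ are bounded away from zero. Hence $E_k\leqslant C\tau_k\sqrt{D_k}$. For $k\geqslant2$ this means

$$\frac1{\tau_k^2}\leqslant C\,\frac{E_k-E_{k-1}}{E_k^2}\leqslant C\left(\frac1{E_{k-1}}-\frac1{E_k}\right).\tag{20}$$

Thus $\sum\tau_k^{-2}<\infty$, and lemma 2(b) proves the first assertion.

For the second, let $w^*A=zw^*$ with $z$ nonreal and $w^*g_1\neq0$. Then $0=w^*\chi(A)g_1=\chi(z)w^*g_1$, so this $z$ can be used above. By (15) and (19),

$$E_k\leqslant C|G_k(z)||P_k(z)|+D_k\leqslant C\tau_kD_k.$$

Since $E_k\leqslant Ck$, we obtain

$$\sum_{j=2}^k\frac1{\tau_j}\leqslant C\sum_{j=2}^k\frac{E_j-E_{j-1}}{E_j}\leqslant C\log\frac{E_k}{E_1}=O(\log k).$$

This excludes $\tau_k=o(k)$. As $\|p_k\|$ has a finite positive limit, $\limsup\|g_k\|/k>0$. Finally, $\|x_k\|=O(k)$ because the steps are bounded. □

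**Remarks.** By lemma 2(a), the divergent iteration satisfies the sufficient descent condition $g_k^{\mathrm T}d_k\leqslant-\|g_k\|^2/C$. What fails in the proof of [17] is the Zoutendijk condition: its terms $(g_k^{\mathrm T}d_k)^2/\|d_k\|^2=r_k^2/\|p_k\|^2$ stay bounded away from zero. The summation in (20) is akin to the limit-point arguments for Jacobi matrices [1].

**Corollary 6.** The conclusions of theorem 5 hold, under the same hypotheses on $A$ and $x_1$, for the linear conjugate gradient algorithm [12], in which $\alpha_k=\|g_k\|^2/d_k^{\mathrm T}Ad_k$ and $\beta_k=\beta_k^{FR}$.

*Proof.* Induction gives $g_k^{\mathrm T}d_k=-\|g_k\|^2$ and $g_{k+1}^{\mathrm T}d_k=0$, without using symmetry. So (9) holds with $\sigma_1=\sigma_2=0$. □

We say that $g$ approximates $\nabla f$ with relative error $\varepsilon$ if

$$\|g(x)-\nabla f(x)\|\leqslant\varepsilon\|g(x)\|\quad\text{for all }x.\tag{21}$$

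**Corollary 7.** Let $f(x)=\frac12x^{\mathrm T}Hx$, where $H$ is symmetric positive definite of order $n\geqslant2$ and has condition number $\kappa$. Let $\varepsilon>(\kappa^{1/(n-1)}-1)/2$. There is a map $g$ satisfying assumption 2 and (21) on which FR and DY, with (4) or (9), diverge from almost every starting point. If $H$ has a multiple eigenvalue, any $\varepsilon>0$ will do.

*Proof.* Choose eigenvalues $h_1\leqslant h_2$ of $H$, with orthonormal eigenvectors $v_1,v_2$, for which $h_2/h_1$ is least. Then $h_2/h_1\leqslant\kappa^{1/(n-1)}$. Let $g(x)=Ax$ with

$$A=H+\varepsilon h_1(v_1v_2^{\mathrm T}-v_2v_1^{\mathrm T}).$$

The plane spanned by $v_1,v_2$ and its orthogonal complement are invariant under $A$. On the plane $\|Ax\|\geqslant h_1\|x\|$, which gives (21). The eigenvalues on the plane are nonreal because $2\varepsilon h_1>h_2-h_1$. Apply theorem 5. □

The obstruction is not confined to affine maps.

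**Theorem 8.** Suppose that assumption 1 holds, that $g$ is continuously differentiable near $x^*$, and that $A=g'(x^*)$ has no real eigenvalue. Then FR and DY with (4) do not converge to $x^*$ from any $x_1\ne x^*$.

*Proof.* We first find a skew-symmetric $K$ with $u^{\mathrm T}KAu>0$ for all $u\neq0$. If there is none, the subspace of matrices $KA+(KA)^{\mathrm T}$ misses the positive definite cone. By separation, some positive semidefinite $X\neq0$ satisfies $\operatorname{tr}(KAX)=0$ for all skew-symmetric $K$. This means $AX=XA^{\mathrm T}$. The range of $X$ is then invariant under $A$, and $A$ is self-adjoint on it for the inner product $(Xu,Xv)\mapsto u^{\mathrm T}Xv$. So $A$ has a real eigenvalue, contrary to the hypothesis.

Suppose that $x_k\to x^*$, so that $y_k=As_k+o(\|s_k\|)$. Let $m_k=p_k^{\mathrm T}Kg_k$. By (11),

$$m_{k+1}-m_k=p_k^{\mathrm T}Ky_k=t_k\big(p_k^{\mathrm T}KAp_k+o(\|p_k\|^2)\big).$$

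By lemma 2(a), these increments eventually exceed a positive constant. Hence $\tau_k\geqslant m_k/\|K\|\geqslant k/C$ for large $k$. Lemma 2(b) now gives $\|g_k\|\to\infty$, a contradiction. □

Next we ask how much could be gained from a different steplength rule. The steplengths in the following theorem may be chosen with full knowledge of $A$ and $x^*$.

**Theorem 9.** Suppose that assumption 2 holds and that $A$ has an eigenvalue $z=|z|e^{i\varphi}$ with $0<\varphi<\pi/2$. Let $w$ be a unit left eigenvector for $z$, and suppose that $\omega:=|w^*g_1|/\|g_1\|>0$. Put

$$q=\frac{1-\sin\varphi}{2\sin\varphi}.$$

(a) For all positive steplengths, DY satisfies $\inf_k\|g_k\|>0$.

(b) For all real steplengths and all $k\geqslant1$, FR satisfies

$$\|g_k\|\geqslant\omega^{1/\sin\varphi}\,\sin\varphi\;k^{-q}\,\|g_1\|.\tag{22}$$

(c) If $A$ is the rotation of the plane through $\varphi$, then FR with

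$$\alpha_k=\frac{\cos\varphi}{1+\sin\varphi}\,\frac{\|g_k\|^2}{\|d_k\|^2}$$

makes $k^q\|g_k\|$ converge to a finite positive limit.

*Proof.* All polynomials are evaluated at $z$. Since $w^*R(A)g_1=R(z)w^*g_1$ for every polynomial $R$,

$$\omega\|g_1\|\,|G_k|\leqslant\|g_k\|,\qquad\omega\|g_1\|\,|P_k|\leqslant\|p_k\|.\tag{23}$$

For DY, if $a_k>0$ and $r_k=1$, then $b_{k+1}=y_k^{\mathrm T}p_k=t_kp_k^{\mathrm T}Ap_k>0$. So (11) holds with $a_k>0$ in both (a) and (b). Lemma 3 gives

$$0<M_k\sin\varphi\leqslant|P_k|\min\{|G_k|,|G_{k+1}|\}.\tag{24}$$

By (23) and (24), neither $g_k$ nor $p_k$ ever vanishes.

(a) For $k\geqslant2$, (23) and (24) give

$$\frac{b_k}{\tau_k^2}=\frac{a_k}{\|p_k\|^2}\leqslant C\,\frac{a_k|G_k|^2}{M_k^2}\leqslant C\left(\frac1{M_{k-1}}-\frac1{M_k}\right).$$

Thus $\sum b_k/\tau_k^2<\infty$. By (12) with $r_k=1$, we have $\|p_{k-1}\|^2\geqslant(1-2b_k/\tau_k^2)\|p_k\|^2$, so $\{p_k\}$ is bounded. The claim follows from $\|g_k\|\|p_k\|\geqslant r_k=1$.

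(b) Fix $k\geqslant2$. For $m\in[M_{k-1},M_k]$ define

$$W(m)=e^{i\varphi}\big(m-M_{k-1}-P_{k-1}\overline{G_k}\big).$$

Lemma 3 gives $\operatorname{Im}W(m)=m\sin\varphi$, and (13) gives $W(M_k)=-e^{i\varphi}P_k\overline{G_k}$. If $\vartheta\in(0,\pi)$ is the argument of $W(m)$, then

$$\frac{d}{dm}\log|W|=\operatorname{Re}\frac{e^{i\varphi}}W=\frac{\cos(\vartheta-\varphi)\sin\vartheta}{m\sin\varphi}=\frac{\sin(2\vartheta-\varphi)+\sin\varphi}{2m\sin\varphi}\leqslant\frac{1+q}m.$$

Integration yields $|P_k/P_{k-1}|\leqslant(M_k/M_{k-1})^{1+q}$. Since $|P_1|=M_1$, we obtain $|P_k|\leqslant M_k(M_k/M_1)^q$ for all $k\geqslant1$. By (24),

$$|G_k|\geqslant(M_k/M_1)^{-q}\sin\varphi.$$

By (23),

$$\frac{M_k}{M_1}=\sum_{j\leqslant k}\frac{\|g_1\|^2|G_j|^2}{\|g_j\|^2}\leqslant\frac k{\omega^2}.$$

Using (23) once more, together with $1+2q=1/\sin\varphi$, we get (22).

(c) Identify $\mathbb R^2$ with $\mathbb C$, so that $A$ is multiplication by $e^{i\varphi}$. Let $\alpha_k=h\|g_k\|^2/\|d_k\|^2$ with any $h>0$, which means $t_k=h/|p_k|^2$. For $U_k=-e^{i\varphi}p_k\overline{g_k}$, (11) gives

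$$\overline{g_{k+1}}=\overline{g_k}\,(1-h/U_k),\qquad U_{k+1}=U_k-h+e^{i\varphi},\qquad U_1=e^{i\varphi}.$$

Hence $U_k=h+k(e^{i\varphi}-h)$, and

$$\frac{\|g_{k+1}\|}{\|g_k\|}=\left|1+\frac vk\right|^{-1},\qquad v=\frac h{e^{i\varphi}-h}.\tag{25}$$

It follows that $k^{\operatorname{Re}v}\|g_k\|$ has a finite positive limit. For $h=\cos\varphi/(1+\sin\varphi)$ we have $e^{i\varphi}-h=(h+i)\sin\varphi$ and $h^2=(1-\sin\varphi)/(1+\sin\varphi)$. Therefore

$$\operatorname{Re}v=\frac{h^2}{(1+h^2)\sin\varphi}=q.\qquad\square$$

It remains to treat PR, CD and HS.

**Theorem 10.** Suppose that assumption 1 and (4) hold.

(a) If $\eta\leqslant\lambda/(4\mu)$, then PR and CD satisfy

$$\|x_{k+1}-x^*\|^2\leqslant(1-\delta\lambda/\nu_{\max})\|x_k-x^*\|^2.$$

(b) Let $\eta<1$ be arbitrary and put $\gamma=\delta\zeta/(2\nu_{\max})$. Suppose that (21) holds with $\varepsilon\leqslant\mu\gamma/7$ for a function $f$ whose gradient also satisfies (6). Then $x^*$ minimizes $f$, and PR, CD and HS satisfy

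$$f(x_{k+2})-f(x^*)\leqslant\big(1-\lambda\mu\gamma^2/16\big)\big(f(x_k)-f(x^*)\big).$$

*Proof.* (a) Lemma 1 gives $\|s_k+\delta_kg_k\|=\delta_k\|g_k\|\sin\theta_k$ and $\|s_k\|\leqslant\delta_k\|g_k\|$. Lemma 4 gives $\sin\theta_k\leqslant4\eta/3$. By (6),

$$\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}\leqslant1-2\delta_k\lambda+2\delta_k\mu\sin\theta_k+\delta_k^2\mu^2\leqslant1-\delta_k\left(2\lambda-\tfrac{11}3\mu\eta\right)\leqslant1-\delta_k\lambda.$$

(b) By (21), $\nabla f(x^*)=0$. If $\cos\theta_k<\zeta$, then $\|g_{k+1}\|\geqslant\|g_k\|/2$ by (7). So (17) implies

$$\max\{\|s_k\|,\|s_{k+1}\|\}\geqslant\gamma\|g_k\|.$$

Since $g_k^{\mathrm T}s_k=-\|s_k\|^2/\delta_k\leqslant-\mu\|s_k\|^2$, we have

$$f(x_{k+1})-f(x_k)\leqslant g_k^{\mathrm T}s_k+\varepsilon\|g_k\|\|s_k\|+\frac\mu2\|s_k\|^2\leqslant-\frac\mu4\|s_k\|^2+\frac{\varepsilon^2}\mu\|g_k\|^2.$$

Add this inequality for $k$ and $k+1$, and use $\|g_{k+1}\|\leqslant2\|g_k\|$. The result is

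$$f(x_{k+2})-f(x_k)\leqslant-\left(\frac{\mu\gamma^2}4-\frac{5\varepsilon^2}\mu\right)\|g_k\|^2\leqslant-\frac{\mu\gamma^2}8\|g_k\|^2.$$

Finally, $\varepsilon<1$ and strong convexity give

$$\|g_k\|^2\geqslant\tfrac14\|\nabla f(x_k)\|^2\geqslant\tfrac\lambda2\big(f(x_k)-f(x^*)\big).\qquad\square$$

Part (a) has no analogue for HS.

**Theorem 11.** There are absolute constants $\lambda,\mu,\delta_0>0$, with $\delta_0\mu<1$, that have the following property. For every $\delta\in(0,\delta_0]$ there are a map $g:\mathbb R^2\to\mathbb R^2$ satisfying (6) and a starting point for which HS, with (4) and $Q_k=I$, has $\inf_k\|g_k\|>0$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and write $\langle u,v\rangle=\operatorname{Re}(\bar uv)$. We first prescribe an orbit and then construct the map.

Put $\xi=e^{-i\delta}$, $v_2=1+i$, $v_3=1+2i$, and

$$g_1=-1-\delta(1-i),\qquad g_2=-1,\qquad g_3=-1+c(2-i),\qquad g_4=\xi g_2,$$

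where

$$c=\frac{\cos\delta+\sin\delta-1}{\cos\delta+3\sin\delta}=\delta+O(\delta^2).$$

Direct calculation shows that $y_1,y_2,y_3$ are nonzero for small $\delta$, and that

$$y_1\perp v_2,\qquad y_2\perp v_3,\qquad y_3\perp\xi v_2.\tag{26}$$

The steps (4) along the lines spanned by $g_1$, $v_2$ and $v_3$ are

$$s_1=-\delta g_1,\qquad s_2=\delta v_2/2,\qquad s_3=\delta v_3/5.$$

Thus $s_2+s_3=\delta T$ with $T=(7+9i)/10$. Define

$$x_2=\frac{\delta T}{\xi-1},\qquad x_1=x_2-s_1,\qquad x_3=x_2+s_2,\qquad x_4=x_3+s_3=\xi x_2.$$

As $\delta\to0$, these points tend to $x_0=iT$. For $j=1,2$, the quotients $s_j/\delta$ and $y_j/\delta$ tend to

$$s_1^0=1,\quad y_1^0=1-i,\qquad s_2^0=(1+i)/2,\quad y_2^0=2-i.$$

Since $\langle x_0,s_1^0\rangle=-9/10$ and $\langle x_0,s_2^0\rangle=-1/10$, we have $|x_1|>|x_2|>|x_3|>0$ for small $\delta$. Both gaps between these radii are of exact order $\delta$.

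Let $\psi:[0,\infty)\to\mathbb C$ be the continuous function with $\psi(|x_j|)=g_j/x_j$ for $j=1,2,3$ that is affine between these radii and constant on the two remaining intervals. Set

$$g(x)=\psi(|x|)\,x.$$

This map commutes with rotations and takes the prescribed values at $x_1,\dots,x_4$.

To verify (6), it suffices by rotational symmetry to examine the derivative on the ray through $x_0$. As $\delta\to0$, $\psi$ tends uniformly to $-1/x_0$, whose real part is $9/13$. Outside the two annuli, the derivative is multiplication by $\psi$. On the annulus $|x_{j+1}|<|x|<|x_j|$ it is

$$u\mapsto\psi(|x|)u+\psi'(|x|)\,\frac{\langle x,u\rangle}{|x|}\,x.$$

The slope $\psi'$ there is a quotient of two smooth functions of $\delta$. Both vanish at $\delta=0$, the denominator exactly to first order, so the slope has a limit. The derivative therefore tends uniformly to a real linear map $B_j$.

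Since $T\perp x_0$, we have $B_jT=-T/x_0=i$. Dividing

$$y_j=\psi(|x_{j+1}|)s_j+\psi'\cdot(|x_{j+1}|-|x_j|)\,x_j$$

by $\delta$ and passing to the limit gives $B_js_j^0=y_j^0$. For $u=aT+bs_j^0$ with real $a,b$, it follows that

$$\langle u,B_ju\rangle=\begin{cases}\frac9{10}a^2-\frac15ab+b^2,&j=1,\\[2pt] \frac9{10}a^2+ab+\frac12b^2,&j=2.\end{cases}$$

Both forms are positive definite. So there are absolute constants $\lambda,\mu$ such that, for all small $\delta$, the derivative of $g$ off three circles has norm at most $\mu$ and symmetric part at least $\lambda I$. Integration along segments gives (6).

Finally, run HS from $x_1$. Its directions satisfy $d_{k+1}\perp y_k$, and $d_{k+1}\neq0$ whenever $g_{k+1}$ is not parallel to $d_k$. For small $\delta>0$, none of the pairs $(g_2,g_1)$, $(g_3,v_2)$, $(g_4,v_3)$ is parallel. By (26), $d_2,d_3,d_4$ are therefore successively nonzero real multiples of $v_2,v_3,\xi v_2$, and the method generates $x_2,x_3,x_4$.

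Both the step (4) and the next HS direction depend on $d_k$ only through the line that it spans. Rotational symmetry now gives $x_{k+2}=\xi x_k$ and $\|g_{k+2}\|=\|g_k\|$ for all $k\geqslant2$. □

## 3. Final remarks

The convergence theorems of [17] for PR, CD and HS are stable under small relative perturbations of a strongly convex gradient, within the class of Lipschitz, strongly monotone maps. Those for FR and DY are not. Sun and Zhang suggest choosing $Q_k$ to carry second order information. By theorem 5, no admissible choice removes the divergence. By corollary 6, neither does the exact choice $Q_k=(A+A^{\mathrm T})/2$ with $\delta=1$.

Our negative results concern unrestarted methods in exact arithmetic, and the divergence may set in late. For the linear algorithm on a plane rotation, (25) with $h=1/\cos\varphi$ gives

$$\frac{\|g_{k+1}\|}{\|g_k\|}=\frac{k}{\sqrt{(k-1)^2+\cot^2\varphi}}.$$

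The residual decreases while $k<1/(2\sin^2\varphi)$ and increases beyond that point. With very little asymmetry, a stopping test may therefore be met before any growth is seen.

Two cases are not settled here for FR and DY. One is a nonsymmetric matrix that is diagonalizable over the reals. The other is a nonlinear map whose Jacobian at the solution has both real and nonreal eigenvalues. We also make no claim that the constants in theorem 10 are best possible.
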